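# On the Design of Provably Efficient Sparse Structures under Moment Ambiguity

Claude

*Autonomous unpublished manuscript*

Yan, Gao and Teo (2018) proposed to design sparse operations by their worst-case expected performance over all demand distributions with a given mean and covariance. Neither the relaxation they solve nor the structure they obtain comes with an approximation guarantee.

We prove guarantees for both evaluation and design when the objective is unmet demand in an arbitrary directed, capacitated network with $n$ nodes. We assume that demands are uncorrelated, or more generally have a Laplacian covariance matrix, and that their support is unrestricted. One second-order cone program then determines the worst-case cost of uncertainty within a factor $O(\log n)$. It also yields a structure with $O(n)$ arcs whose linear capacity cost plus worst-case expected shortage is within $O(\log n)$ of the best structure of any density.

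Some condition on the covariance is necessary, since without one every sparse structure can lose a polynomial factor. We also show that the doubly nonnegative relaxation can overstate the lost sales of the long chain by a factor $\Omega(n^{1/3}/\log^2 n)$. For nonnegative uncorrelated demands with coefficients of variation at most $1/2$, our program is accurate within $O(k\log^2 n)$ on every process structure that meets mean demand and links each product to at most $k$ times its mean in capacity.

*Key words:* Sparse Design, Distributionally Robust Optimization, Network Flow, Effective Resistance, Process Flexibility

## 1. Introduction

A firm facing uncertain demand can let each site absorb its own fluctuations, or it can connect the sites so that a surplus at one covers a shortage at another. Connections are expensive and hard to manage, so the firm wants few of them. It must also choose them with little information, often no more than estimates of means and covariances.

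Yan, Gao and Teo (2018) met this problem when deploying security teams at an airport, and again when assigning products to plants. They measure a structure by its worst-case expected performance under two moments. They express this quantity as a completely positive program, solve its doubly nonnegative (DNN) relaxation, and repeatedly delete the arc with the smallest absolute dual price. The method performs well in their experiments, and it raises three questions. Can the worst-case performance of a general network be computed with a guarantee? Does a general network contain an efficient sparse structure at all? If it does, can we find one?

The long chain shows that the first question needs a new answer. Take $n$ unit plants and $n$ uncorrelated products with mean one and standard deviation $4/\sqrt n$. We show that worst-case expected lost sales are $O(\log^2 n)$, while the DNN relaxation reports at least $n^{1/3}$. The relaxation treats a long path as a weak connection, although a long path carries as much flow as a short one.

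Our program corrects this. It plans a flow for the mean demand and leaves a *reserve* on each arc, by which the flow can move up or down. It then uses these reserves to build virtual links between distant nodes. Uncertainty is charged according to effective resistance in the virtual network.

We obtain the following results.

- **Evaluation.** For Laplacian covariance and unrestricted support, the program gives an upper bound on the worst-case expected shortage of any directed network. An actual demand distribution reaches this bound, up to an arbitrarily small error, once the standard deviations are multiplied by $O(\sqrt{\log n})$ (Theorem 1).
- **Design.** Under the same assumptions, we construct a structure with $O(n)$ arcs that is within $O(\log n)$ of the best of all structures (Theorem 2).
- **Limits.** No such structure need exist for arbitrary covariance (Theorem 3). The DNN relaxation has a polynomial gap even on the long chain (Theorem 4).

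Section 2 discusses related work. Section 3 gives the model and the main theorems, and Section 4 applies them to deployment and process flexibility. Section 5 concludes. The proofs are in Appendix A.

## 2. Literature Review

**(1) Sparse Structures**

Jordan and Graves (1995) showed the value of chaining. Chou et al. (2011) used expanders for bounded demand, and Chen, Zhang and Zhou (2015) and Li et al. (2026) analyzed random designs for independent demand. In those guarantees any plant may be linked to any product. Wang and Zhang (2015) bounded the performance of the $k$-chain using the mean and variance of i.i.d. demands.

For arbitrary compatibility graphs, near-optimal sparse subgraphs are known in stochastic matching (Behnezhad 2026; Ahmadian, Cohen and Roghani 2026). These results rely on independence. We know only two moments, and we allow multi-step directed flows and capacity costs.

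**(2) Moment Bounds**

Bertsimas et al. (2010) proved that the two-moment bound for a linear program with a random right-hand side is NP-hard in general. Natarajan, Teo and Zheng (2011) gave an exact completely positive formulation for mixed binary programs, which Yan, Gao and Teo extended to their network problems. We know of no earlier polylogarithmic guarantee for the two-moment shortage bound in general directed networks, even with uncorrelated demands.

**(3) Metric and Spectral Methods**

Undirected networks can be approximated by trees (Räcke 2008), but general directed networks have no comparable approximation. Our proofs borrow several other ideas.

- Certifying cuts by routing a virtual graph goes back to Leighton and Rao (1999) and Arora, Rao and Vazirani (2009).
- Ghosh, Boyd and Saberi (2008) treated effective resistance as a convex design objective.
- Our greedy choice of balls follows Mettu and Plaxton (2003).
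- Bounding a spectrum through disjointly supported test functions is classical; see Grigor'yan, Netrusov and Yau (2004).
- The sparsification step uses the theorem of Batson, Spielman and Srivastava (2012), as extended by de Carli Silva, Harvey and Sato (2016).
- The network in Theorem 3 is a layered graph with convex directions, of the kind used by Hesse (2003).

The main new step is to turn a fractional solution into a demand distribution. We do this by comparing singular values through a facility location problem.

## 3. A Distributionally Robust Model of Network Shortage and Sparse Design

Let $(V,\mathcal A)$ be a directed graph with $n\ge2$ nodes. A *structure* is a capacity vector $u\in[0,\infty]^{\mathcal A}$, and its arcs are those with $u_e>0$. Node $j$ has net demand $d_j$, which is negative for a supply.

Write $(\partial x)_j$ for the net inflow of a flow $x$ at $j$. For $e=(i,j)$, write $\nabla_e y=y_j-y_i$. By the max-flow min-cut theorem, the smallest total shortage is

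$$
Z_u(d)=\min_{0\le x\le u}\sum_j\big(d_j-(\partial x)_j\big)_+
=\max_{y\in\{0,1\}^V}\Big\{d^\top y-\sum_eu_e(\nabla_ey)_+\Big\}, \tag{1}
$$

with the convention $\infty\cdot0=0$. Fix the mean $\mu$ and define

$$
Z_P(u,\Sigma)=\sup\{\,\mathbf E Z_u(d):\ \mathbf Ed=\mu,\ \operatorname{Cov}d=\Sigma\,\}. \tag{2}
$$

The support of $d$ is unrestricted until Section 4.2. We call $Z_P(u,\Sigma)-Z_u(\mu)\ge0$ the *cost of uncertainty*.

Since $Z_u$ is convex, adding independent centered noise cannot reduce its expectation. Hence (2) is unchanged if we require only $\operatorname{Cov}d\preceq\Sigma$. Mixing a distribution with the point mass at $\mu$ gives

$$
Z_P(u,\lambda\Sigma)-Z_u(\mu)\le\lambda\big(Z_P(u,\Sigma)-Z_u(\mu)\big)\qquad(\lambda\ge1). \tag{3}
$$

Add a root node $o$. Let $\mathbf e_j$ be the $j$th unit vector, and put $\mathbf e_o=0$. We call $\Sigma$ *Laplacian* if

$$
\Sigma=BB^\top,\quad\text{where column }k\text{ of }B\text{ is }\sigma_k(\mathbf e_{i_k}-\mathbf e_{j_k}),\quad k=1,\dots,K, \tag{4}
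$$

with $\sigma_k>0$ and $i_k,j_k\in V\cup\{o\}$. We call column $k$ a *shock*, with ends $i_k$ and $j_k$. A shock either changes demand at one node or moves demand between two nodes.

Equivalently, $\Sigma$ has nonpositive off-diagonal entries and nonnegative row sums. Every diagonal covariance matrix is Laplacian.

### 3.1. The Resistance Program

The *reserve graph* is the undirected multigraph on $V\cup\{o\}$ with one edge for each arc and one edge $jo$ for each node $j$. Nonnegative weights $W_{ij}$ on pairs of its nodes are *routable* if $W_{ij}$ units can be sent between $i$ and $j$, for all pairs simultaneously, within the edge capacities. The effective resistance for conductances $W$ is

$$
R_W(i,j)=\sup_z\Big\{2(z_i-z_j)-\sum_{\{l,l'\}}W_{ll'}(z_l-z_{l'})^2\Big\}.
$$

Define

$$
\begin{aligned}
Z_R(u,\Sigma)=\inf\ &\sum_ja_j+\frac12\sum_k\sigma_k^2R_W(i_k,j_k)\\
\text{s.t. }&\partial x+a-b=\mu,\qquad a,b,r\ge0,\qquad r\le x,\qquad x+r\le u,\\
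&W\text{ is routable with capacity }r_e\text{ on }e\text{ and }a_j+b_j\text{ on }jo.
\end{aligned} \tag{5}
$$

Here $x$ is the planned flow and $r$ is the reserve. The vectors $a$ and $b$ are the planned shortage and surplus. Appendix B writes (5) as a second-order cone program of polynomial size.

The resulting bound survives any change of reserves that approximately preserves cuts. Let $r(\delta S)$ be the sum of $r_e$ over arcs with exactly one end in $S$.

**Proposition 1.** *Let $\Sigma$ be Laplacian, let $(x,r,a,b,W)$ be feasible in (5), and let $0<\theta\le1$. Suppose that $u',x',r'\ge0$ satisfy*

$$
\partial x'=\partial x,\qquad r'\le x'\le u'-r',\qquad r'(\delta S)\ge\theta\,r(\delta S)\quad\text{for all }S\subseteq V.
$$

*Then*

$$
Z_P(u',\Sigma)\le\sum_ja_j+\frac1{2\theta}\sum_k\sigma_k^2R_W(i_k,j_k).
$$

*In particular, $Z_P(u,\Sigma)\le Z_R(u,\Sigma)$.*

### 3.2. Duality and the Approximation Guarantee

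For finite $u$, consider

$$
\begin{aligned}
Z_D=\sup\ &\mu^\top p-u^\top\alpha+\sum_k\sigma_k(v_{i_k}-v_{j_k})_k\\
\text{s.t. }&\alpha_e-\beta_e=\nabla_ep,\qquad\alpha,\beta\ge0,\qquad0\le\ell_j\le\min\{p_j,1-p_j\},\\
&v_j\in\mathbb R^K,\qquad v_o=0,\qquad\|v_i-v_j\|^2\le2D(i,j)\quad(i,j\in V\cup\{o\}).
\end{aligned} \tag{6}
$$

Here $D$ is shortest-path distance in the reserve graph, with length $\alpha_e+\beta_e$ on $e$ and $\ell_j$ on $jo$.

**Proposition 2.** *For finite $u$ and Laplacian $\Sigma$, we have $Z_R(u,\Sigma)\le Z_D$.*

The next theorem is our main result. Throughout, $C$ denotes an absolute constant, which may differ between statements.

**Theorem 1.** *For every directed network, structure $u$, mean $\mu$ and Laplacian covariance $\Sigma$,*

$$
Z_P(u,\Sigma)\ \le\ Z_R(u,\Sigma)\ \le\ Z_P\big(u,(C\log n)\Sigma\big).
$$

*Consequently, $Z_R(u,\Sigma)-Z_u(\mu)$ is within a factor $C\log n$ of the cost of uncertainty.*

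The factor does not depend on the capacities, means or variances. The consequence follows from (3).

The proof has two parts. First, if the last term in (6) is large, then the metric $D$ contains many well-separated balls that carry substantial variance. Second, we raise or lower $p$ independently on these balls and cut at a random threshold. The resulting random cut respects the directions of the arcs, and a suitable demand distribution is strongly correlated with it.

### 3.3. Reserve-Based Design

Suppose that capacity on arc $e$ costs $c_e\ge0$ per unit. Put

$$
T(u,\Sigma)=c^\top u+Z_P(u,\Sigma),\qquad T^*(\Sigma)=\inf_uT(u,\Sigma).
$$

The infimum is over structures with any number of arcs. When $c=0$, it is the performance of full flexibility.

**Table 1. Reserve-Based Design**

| Step | Operation |
|---|---|
| 1 | Solve (5) for $5\Sigma$ to additive accuracy $\varepsilon>0$, dropping the constraint $x+r\le u$ and adding $c^\top(x+r)$ to the objective. |
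| 2 | Find $r'\ge0$ on $O(n)$ arcs with $c^\top r'\le\frac13c^\top r$ and $\frac15r(\delta S)\le r'(\delta S)\le\frac13r(\delta S)$ for all $S$. |
| 3 | Find a basic optimal solution $z$ of $\min\{c^\top z:\ \partial z=\partial(x-r'),\ z\ge0\}$. |
| 4 | Return $u'=2r'+z$. |

**Theorem 2.** *For every directed network, mean $\mu$, prices $c\ge0$ and Laplacian covariance $\Sigma$, Steps 2–4 can be carried out in polynomial time. The structure $u'$ has $O(n)$ arcs and satisfies*

$$
T(u',\Sigma)\ \le\ T^*\big((C\log n)\Sigma\big)+\varepsilon\ \le\ T^*(0)+C\log n\,\big(T^*(\Sigma)-T^*(0)\big)+\varepsilon .
$$

*If $\mu=0$, then $T(u',\Sigma)\le\sqrt{C\log n}\;T^*(\Sigma)+\varepsilon$.*

Thus the deterministic optimum $T^*(0)$ is paid only once. The logarithm multiplies only the part of the cost that uncertainty causes.

**Remark.** Suppose that $\Sigma_0/\chi\preceq\Sigma\preceq\Sigma_0$ for a Laplacian matrix $\Sigma_0$. Solving the programs with $\Sigma_0$ gives both theorems for $\Sigma$, with $\chi\log n$ in place of $\log n$. This covers every correlation matrix with condition number at most $\chi$, whatever the signs of its entries. The correlated product groups of Jordan and Graves have $\chi=4$.

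Theorem 2 cannot hold for all covariance matrices, even with unlimited computation.

**Theorem 3.** *For every even $\Delta\ge2$ there are an acyclic network with $n=4\Delta^{18}$ nodes and a covariance matrix $\Sigma$ with the following property. For $\mu=0$, every structure $u$ with at most $n\Delta/16$ arcs satisfies*

$$
Z_P(u,\Sigma)\ge\frac\Delta7\,Z_P(\infty,\Sigma)>0,
$$

*where $\infty$ denotes infinite capacity on all arcs.*

## 4. Applications

### 4.1. The Roving Team Deployment Problem

In the deployment model of Yan, Gao and Teo, task $j$ must be visited by at least $d_j$ teams. A team may follow task $i$ with task $j$ if $(i,j)$ is an available arc. The objective is the number of teams.

Split task $j$ into a node $j^-$ with net demand $d_j$ and a node $j^+$ with net demand $-d_j$. Add the uncapacitated arc $(j^-,j^+)$, and an uncapacitated arc $(i^+,j^-)$ for each available $(i,j)$. A unit of shortage is a newly called team, so (1) is the number of teams.

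Uncorrelated task demands now have a Laplacian covariance, with one shock per task. Theorems 1 and 2, with $c=0$, give the following result. The term $\varepsilon$ disappears because there are finitely many subnetworks.

**Corollary 1.** *Consider any deployment network with $n$ tasks and uncorrelated demands of unrestricted support. Program (5) determines its cost of uncertainty within $O(\log n)$. Measure worst-case expected fleet size by its excess over the fleet that the full network needs at mean demand. Then some subnetwork with $O(n)$ arcs is within $O(\log n)$ of the full network.*

If demands are restricted to be binary, (5) remains an upper bound. We do not claim the approximation factor for that smaller ambiguity set.

### 4.2. The Process Flexibility Problem

Give each plant a net demand equal to minus its capacity, and link plants to products by uncapacitated arcs. Then (1) equals lost sales. Yan, Gao and Teo require product demands to be nonnegative, so we now restrict the support.

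Let $\Sigma=\operatorname{diag}(\sigma_j^2)$. Let $Z_P^+$ be (2) with the additional requirement $d_j\ge\mu_j-m_j$, where $m_j>0$. For a product, the choice $m_j=\mu_j$ expresses nonnegativity.

**Proposition 3.** *If $\Sigma$ is diagonal and $\sigma_j\le m_j/2$ for all $j$, then every directed network satisfies*

$$
Z_P^+-Z_u(\mu)\ \le\ Z_R-Z_u(\mu)\ \le\ C\log^2n\,\Big(Z_P^+-Z_u(\mu)+\sum_j\frac{\sigma_j^2}{m_j}\Big).
$$

For sparse process structures the additive term can be absorbed.

**Corollary 2.** *Suppose that product demands are nonnegative and uncorrelated, with $\sigma_j\le\mu_j/2$. Suppose that the structure can meet mean demand, and that product $j$ is linked to total plant capacity at most $k\mu_j$, where $k\ge1$. Then*

$$
Z_P^+\le Z_R\le Ck\log^2n\;Z_P^+.
$$

This estimate is informative when coefficients of variation are small. That is also where the DNN relaxation fails. We mean here the relaxation of program (31) of Yan, Gao and Teo, expressed in lost sales by adding total mean demand to its value.

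**Theorem 4.** *Let $n=L^3$, where $L\ge4$ is a power of two. Consider the long chain with $n$ unit plants and $n$ uncorrelated products of mean one and standard deviation $4/\sqrt n$. Its worst-case expected lost sales satisfy*

$$
Z_P^+\le Z_P\le2+8\log_2^2n,
$$

*whereas the DNN relaxation has value at least $n^{1/3}$.*

## 5. Concluding Remark

For Laplacian covariance and unrestricted support, linearly many arcs achieve the best worst-case performance up to a logarithmic factor in every directed shortage network. A convex program finds the reserves from which these arcs are chosen.

Our constants are large and have not been optimized. We do not know the best possible dependence on $n$. Networks with per-unit routing costs or unequal shortage penalties are also not covered, because their dual solutions need not be binary.

## Appendix A: Proofs

We write $s_1(A)\ge s_2(A)\ge\cdots$ for singular values, padded with zeros, and $\|A\|_*$ for their sum.

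Any $d$ with mean $\mu$ and covariance $BB^\top$ can be written as $\mu+B\xi$ with $\mathbf E\xi=0$ and $\operatorname{Cov}\xi\preceq I$. Indeed, take $\xi=B^\dagger(d-\mu)$.

### Proof of Proposition 1

Let $d=\mu+B\xi$, and let $y$ attain (1) for $u'$ and $d$. Put

$$
y_o=0,\qquad p=\mathbf Ey,\qquad v_j=\mathbf E[y_j\xi].
$$

Give edge $e$ the length $\mathbf E|\nabla_ey|$, and edge $jo$ the length $\min\{p_j,1-p_j\}$. Let $D$ be the resulting distance.

We claim that $\|v_i-v_j\|^2\le2D(i,j)$. By Cauchy–Schwarz, $\|v_i-v_j\|^2\le\operatorname{Var}(y_i-y_j)$. There are three cases.

- If a shortest path from $i$ to $j$ avoids $o$, this variance is at most $\Pr(y_i\ne y_j)\le D(i,j)$.
- If a shortest path from $i$ to $o$ ends with the edge $lo$, then $y_i$ differs from the more likely value of $y_l$ with probability at most $D(i,o)$. Hence $\operatorname{Var}y_i\le D(i,o)$.
- If a shortest path from $i$ to $j$ passes through $o$, use the previous case and $\operatorname{Var}(y_i-y_j)\le2\operatorname{Var}y_i+2\operatorname{Var}y_j$.

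Since $\mu=\partial x'+a-b$ and $r'\le x'\le u'-r'$,

$$
\begin{aligned}
\mu^\top y-\sum_eu'_e(\nabla_ey)_+
&\le\sum_ja_j-\sum_j\big(a_j(1-y_j)+b_jy_j\big)-\sum_er'_e|\nabla_ey|\\
&\le\sum_ja_j-\theta\Big[\sum_j\big(a_j(1-y_j)+b_jy_j\big)+\sum_er_e|\nabla_ey|\Big].
\end{aligned}
$$

The expectation of the bracket is at least the sum of capacity times length over the reserve graph. Routability makes that sum at least $\sum W_{ij}D(i,j)$. Therefore

$$
\mathbf EZ_{u'}(d)\le\sum_ja_j+\sum_k\sigma_k(v_{i_k}-v_{j_k})_k-\frac\theta2\sum_{\{i,j\}}W_{ij}\|v_i-v_j\|^2 .
$$

Maximizing over the $k$th coordinates of the vectors contributes $\sigma_k^2R_W(i_k,j_k)/(2\theta)$. Q.E.D.

### Proof of Proposition 2

We may assume that $Z_D<\infty$. The last constraints in (6) say that $\frac12\|v_i-v_j\|^2$ is at most the length of each simple $i$–$j$ path. These constraints are convex. They hold strictly at $v=0$, $p_j=\ell_j=\frac12$ and $\alpha_e=\beta_e=1$.

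Slater's theorem therefore gives nonnegative multipliers on paths for which the supremum of the Lagrangian equals $Z_D$. Let $W_{ij}$ be their total on $i$–$j$ paths. Let $r_e$ and $r_j$ be their loads on the edges $e$ and $jo$.

The supremum over $v$ is $\frac12\sum_k\sigma_k^2R_W(i_k,j_k)$. What remains is the linear program

$$
\max\ \mu^\top p-\sum_e(u_e-r_e)\alpha_e+\sum_er_e\beta_e+\sum_jr_j\ell_j
$$

over the first line of constraints in (6).

Attach the multipliers $x_e$, $b_j$ and $a_j$ to $\alpha_e-\beta_e=\nabla_ep$, $\ell_j\le p_j$ and $\ell_j\le1-p_j$, respectively. The dual minimizes $\sum_ja_j$ subject to

$$
r_e\le x_e\le u_e-r_e,\qquad a_j+b_j\ge r_j,\qquad\partial x+a-b=\mu,\qquad a,b\ge0 .
$$

An optimal dual solution, together with $r$ and $W$, is feasible in (5) and has value $Z_D$. Q.E.D.

### Proof of Theorem 1

Assume for now that $u$ is finite. Fix a feasible solution of (6), and write its value as $\Lambda+G$, where

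$$
\Lambda=\mu^\top p-u^\top\alpha,\qquad G=\sum_k\sigma_k(v_{i_k}-v_{j_k})_k .
$$

We use the following terms.

- A *ball* is a pair $(z,\rho)$, where $z\in V$, $\rho$ is an integer power of two, and $D(z,o)\ge2\rho$.
- The ball *isolates* a shock if one end is within $\rho$ of $z$ and the other end is at distance at least $2\rho$ from $z$.
- For $t>0$, the ball is *$t$-heavy* if $\rho\sum\sigma_k^2\ge t^2$, the sum being over the shocks it isolates.
- A family of balls is *separated* if $D(z,z')\ge2(\rho+\rho')$ for any two of its members.

For each $t$ there are finitely many $t$-heavy balls. Let $\nu(t)\le n$ be the largest size of a separated family of them.

**Lemma 1.** $G\le C_0\int_0^\infty\nu(t)\,dt$ *for an absolute constant* $C_0$.

*Proof.* For $F\subseteq V$, put $F^o=F\cup\{o\}$ and

$$
\gamma_k(F)=\min\big\{D(i_k,j_k),\ \max\{D(i_k,F^o),D(j_k,F^o)\}\big\}.
$$

Define a facility location value and its integral by

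$$
\Phi(t)=\min_F\Big\{t^2|F|+\sum_k\sigma_k^2\gamma_k(F)\Big\},\qquad J=\int_0^\infty\frac{\Phi(t)}{t^2}\,dt .
$$

The choices $F=V$ and $F=\emptyset$ show that $J<\infty$.

*Step 1: $G\le4J$.* Let $A$ be the $K\times K$ matrix with rows $\sigma_k(v_{i_k}-v_{j_k})$. Then $G=\operatorname{tr}A\le\|A\|_*$.

Given $F$, approximate row $k$ by zero if $\gamma_k(F)=D(i_k,j_k)$. Otherwise, replace each end by its nearest point of $F^o$. In both cases the squared error is at most $8\sigma_k^2\gamma_k(F)$.

The approximating matrix has rank at most $|F|$, because $v_o=0$. The Eckart–Young theorem thus gives

$$
\sum_l\min\{s_l(A)^2,t^2\}\le8\Phi(t).
$$

Since $\int_0^\infty\min\{s^2,t^2\}\,t^{-2}dt=2s$, we obtain $\|A\|_*\le4J$.

*Step 2: a greedy solution.* Fix $t$. Scan the $t$-heavy balls in order of increasing radius, keeping each ball that is separated from those already kept. Let $F_t$ be the set of their centers, so that $|F_t|\le\nu(t)$. Every $t$-heavy ball $(z,\rho)$ satisfies

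$$
D(z,F_t)<4\rho. \tag{7}
$$

We will prove that

$$
\sum_k\sigma_k^2\gamma_k(F_t)\le256\big(\Phi(t)+t^2\nu(t)\big). \tag{8}
$$

Let $F$ attain $\Phi(t)$. Call shock $k$ *bad* if $\gamma_k(F_t)>64\gamma_k(F)$. For a bad shock, choose a power of two $\rho_k$ with

$$
16\rho_k\le\gamma_k(F_t)<32\rho_k .
$$

Since $\gamma_k(F)<D(i_k,j_k)$, both ends lie within $\gamma_k(F)<\rho_k/2$ of $F^o$. Let $z_k$ be an end farthest from $F_t^o$, and let $f_k$ be its nearest point of $F^o$. Then $D(f_k,F_t^o)\ge15\rho_k$.

Moreover, $f_k$ has a *partner* in $U=F\cup F_t\cup\{o\}$ at distance between $15\rho_k$ and $33\rho_k$. If $\gamma_k(F_t)=D(i_k,j_k)$, take the point of $F^o$ nearest to the other end. Otherwise, take the point of $F_t^o$ nearest to $z_k$.

For each $\rho$, let $M_\rho$ be a maximal subset of $\{f_k:\ k\text{ bad},\ \rho_k=\rho\}$ with pairwise distances greater than $\rho$. Each bad shock of scale $\rho$ has $D(z_k,f)\le3\rho/2$ for some $f\in M_\rho$. Its other end is at distance at least $14\rho$ from $f$, so the ball $(f,2\rho)$ isolates it.

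By (7), this ball is not $t$-heavy. The bad shocks assigned to it therefore contribute less than $16t^2$ to the left side of (8).

*Step 3: counting these balls.* Choose nested nets $\mathcal N_\rho\subseteq U$ over all integer powers of two. Each net contains $o$, has pairwise distances greater than $\rho$, and comes within $\rho$ of every point of $U$. Such nets are obtained by adding points greedily as $\rho$ decreases.

Map each $f\in M_\rho$ and its partner to nearest points $f'$ and $g'$ of $\mathcal N_{\rho/2}$. The map $f\mapsto f'$ is injective, and $0<D(f',g')\le34\rho$.

If $f'\in\mathcal N_{128\rho}$, then $g'\notin\mathcal N_{128\rho}$. Two such points $f'$ cannot share the same $g'$, since they would be within $68\rho$ of each other. Hence

$$
|M_\rho|\le2\,|\mathcal N_{\rho/2}\setminus\mathcal N_{128\rho}| .
$$

Each point of $U\setminus\{o\}$ belongs to at most eight of these differences, and $o$ belongs to none. Thus $\sum_\rho|M_\rho|\le16(|F|+|F_t|)$.

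It follows that the bad shocks contribute at most $256t^2(|F|+|F_t|)$. The other shocks contribute at most $64\sum_k\sigma_k^2\gamma_k(F)$. This proves (8).

*Step 4: integration.* Use $F_t$ as a candidate for $\Phi(257t)$. By (8),

$$
\Phi(257t)\le256\,\Phi(t)+(257^2+256)\,t^2\nu(t).
$$

Divide by $t^2$ and integrate. The left side becomes $257J$, so

$$
J\le(257^2+256)\int_0^\infty\nu(t)\,dt .
$$

Step 1 completes the proof. Q.E.D.

**Lemma 2.** *Let $\mathcal P$ be a separated family of $t$-heavy balls $\omega=(z_\omega,\rho_\omega)$. There are a random $y\in\{0,1\}^V$, a subfamily $\mathcal P'$ with $|\mathcal P'|\ge|\mathcal P|/6$, disjoint sets of shocks $K_\omega$, and centered orthonormal random variables $X_\omega$ $(\omega\in\mathcal P')$ with the following properties, where $y_o=0$.*

*(i) $\mathbf E\big[\mu^\top y-\sum_eu_e(\nabla_ey)_+\big]\ge\Lambda$.*

*(ii) $\rho_\omega\sum_{k\in K_\omega}\sigma_k^2\ge t^2/4$.*

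*(iii) For $k\in K_\omega$, the expectation $\mathbf E[(y_{i_k}-y_{j_k})X_{\omega'}]$ equals $\pm\sqrt{\rho_\omega}/2$ if $\omega'=\omega$, and zero otherwise. The sign is positive if $j_k=o$.*

*Proof.* Take independent uniform signs $\epsilon_\omega$, and define

$$
\varphi_\omega(j)=\min\big\{\rho_\omega,\ (2\rho_\omega-D(z_\omega,j))_+\big\},\qquad g=\sum_{\omega\in\mathcal P}\epsilon_\omega\varphi_\omega .
$$

The functions $\varphi_\omega$ are 1-Lipschitz, have disjoint supports, and vanish at $o$. If $i$ and $j$ lie in the supports of different balls $\omega$ and $\omega'$, separation gives $\varphi_\omega(i)+\varphi_{\omega'}(j)\le D(i,j)$. Hence $g$ is 1-Lipschitz.

In particular $|g_j|\le D(j,o)\le\ell_j$, so $p+g\in[0,1]^V$. Take an independent $\tau$ uniform on $[0,1]$, and set

$$
y_j=\mathbf 1\{p_j+g_j>\tau\}.
$$

Then $\mathbf Ey=p$. Both $|\nabla_ep|$ and $|\nabla_eg|$ are at most $\alpha_e+\beta_e$. Since $g$ and $-g$ have the same law,

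$$
\mathbf E(\nabla_ey)_+=\mathbf E(\nabla_ep+\nabla_eg)_+
=\tfrac12\big(\nabla_ep+\mathbf E\max\{|\nabla_ep|,|\nabla_eg|\}\big)\le\alpha_e .
$$

This proves (i).

For $\omega=(z,\rho)$, the interval $I_\omega=[p_z-2\rho,\ p_z+2\rho]$ lies in $[0,1]$, because $\ell_z\ge D(z,o)\ge2\rho$. Put

$$
X_\omega=\frac{\epsilon_\omega\mathbf 1\{\tau\in I_\omega\}}{\sqrt{4\rho}} .
$$

These variables are centered and orthonormal.

If $D(z,j)\le\rho$, a shortest $z$–$j$ path avoids $o$, so $|p_j-p_z|\le\rho$. Also $g_j=\epsilon_\omega\rho$. Thus $[p_j-\rho,\ p_j+\rho]\subseteq I_\omega$, and $\mathbf E[y_jX_\omega]=\sqrt\rho/2$. If $j$ is outside the support of $\varphi_\omega$, then $y_j$ does not depend on $\epsilon_\omega$, and $\mathbf E[y_jX_\omega]=0$.

It remains to choose $\mathcal P'$. Mark each ball independently with probability $1/2$. For a marked ball $\omega$, let $K_\omega$ consist of the shocks it isolates whose far end lies in the support of no marked ball.

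Given that $\omega$ is marked, each shock it isolates is retained with probability at least $1/2$. Hence at least a quarter of their total variance is retained with probability at least $1/3$. Fix a marking for which this happens for at least $|\mathcal P|/6$ marked balls, and let these balls form $\mathcal P'$. Their sets $K_\omega$ are disjoint, and (ii) and (iii) follow. Q.E.D.

We now combine the lemmas. Put $H=\lfloor\log_2n\rfloor+1$. For $h=0,\dots,H-1$, let $t_h$ be the largest $t$ with $\nu(t)\ge2^h$, or zero if there is none. Since $\nu$ is nonincreasing, Lemma 1 gives

$$
G\le C_0\sum_h2^ht_h. \tag{9}
$$

For each $h$, apply Lemma 2 to $2^h$ separated $t_h$-heavy balls. Use the empty family if $t_h=0$.

Choose one level $h$ uniformly at random and use its cut $y$. Multiply the variables $X_\omega$ of the chosen level by $\sqrt H$, and set those of all other levels to zero. The resulting variables, indexed by level and ball, form a centered vector $X$ with covariance $I$. Property (i) still holds.

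Let $M_{k\omega}=\sigma_k\mathbf E[(y_{i_k}-y_{j_k})X_\omega]$. Restrict $M$ to the columns of level $h$ and to the rows in their sets $K_\omega$. By (ii) and (iii), these columns are orthogonal and have norm at least $t_h/(4\sqrt H)$. Passing to a submatrix cannot increase singular values, so

$$
s_{\lceil2^h/6\rceil}(M)\ge\frac{t_h}{4\sqrt H}.
$$

Monotonicity of singular values gives

$$
\sum_h2^hs_{\lceil2^h/6\rceil}(M)\le2\sum_{l\ge1}s_{\lceil l/6\rceil}(M)=12\|M\|_* .
$$

With (9), this yields $G\le\sqrt\lambda\,\|M\|_*$, where $\lambda=(48C_0)^2H$.

Let $O$ be the partial isometry in the polar decomposition of $M$. Put $\xi=OX$ and $d=\mu+\sqrt\lambda B\xi$. Then

$$
\mathbf Ed=\mu,\qquad\operatorname{Cov}d\preceq\lambda\Sigma,\qquad\mathbf E[(B\xi)^\top y]=\sum_{k,\omega}O_{k\omega}M_{k\omega}=\|M\|_* .
$$

Using $y$ in (1), we obtain

$$
Z_P(u,\lambda\Sigma)\ge\Lambda+\sqrt\lambda\,\|M\|_*\ge\Lambda+G .
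$$

The feasible solution of (6) was arbitrary. Propositions 1 and 2 therefore prove the theorem for finite $u$.

For general $u$, let $u^Q$ replace each infinite capacity by $Q$. Then $Z_R(u,\Sigma)\le Z_R(u^Q,\Sigma)$. By (1),

$$
0\le Z_{u^Q}(d)-Z_u(d)\le(\|d\|_1-Q)_+\le\frac{\|d\|_1^2}{4Q}. \tag{10}
$$

The expectation of the right side tends to zero uniformly over distributions with the given moments. Letting $Q\to\infty$ completes the proof. Q.E.D.

### Proof of Theorem 2

We use the following theorem of de Carli Silva, Harvey and Sato (2016). Given positive semidefinite matrices $S_e$ of order $q$ and $\eta\in(0,1)$, one can find in polynomial time weights $w_e\ge0$, of which $O(q/\eta^2)$ are nonzero, such that

$$
\sum_eS_e\preceq\sum_ew_eS_e\preceq(1+\eta)\sum_eS_e .
$$

Apply it with $\eta=1/2$. For $e=(i,j)$, let $S_e$ be block diagonal with blocks $r_e(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top$ and $c_er_e$. Put $r'_e=\frac29w_er_e$. Testing the matrix inequalities on indicator vectors and on the last coordinate verifies Step 2.

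For every $S\subseteq V$,

$$
\Big|\sum_{j\in S}(\partial r')_j\Big|\le r'(\delta S)\le\tfrac13r(\delta S).
$$

By max-flow min-cut, there is a signed flow $\phi$ with $|\phi_e|\le r_e/3$ and $\partial\phi=\partial r'$. Since $x\ge r$, the vector $x-\phi$ is feasible in Step 3. A basic optimal solution $z$ therefore has at most $n-1$ arcs and satisfies $c^\top z\le c^\top x+\frac13c^\top r$.

It follows that $u'$ has $O(n)$ arcs and that $c^\top u'\le c^\top(x+r)$.

Apply Proposition 1 with $x'=r'+z$ and $\theta=1/5$. It shows that $T(u',\Sigma)$ is at most the objective value found in Step 1. Hence

$$
T(u',\Sigma)\le\inf_u\{c^\top u+Z_R(u,5\Sigma)\}+\varepsilon ,
$$

and Theorem 1 gives the first inequality.

For the second, (3) and $c^\top u+Z_u(\mu)\ge T^*(0)$ imply

$$
T(u,\lambda\Sigma)-T^*(0)\le\lambda\big(T(u,\Sigma)-T^*(0)\big)\qquad(\lambda\ge1).
$$

Finally, if $\mu=0$, scaling capacities and demands together gives $T^*(\lambda\Sigma)=\sqrt\lambda\,T^*(\Sigma)$. Q.E.D.

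### Proof of Theorem 3

Put $L=\Delta^5$. The nodes are the integer triples $(t,f,g)$ with

$$
0\le t<L,\qquad0\le f<2L\Delta,\qquad0\le g<2L\Delta^2 .
$$

For each direction $a\in\{1,\dots,\Delta\}$ and each $0\le f<L\Delta$ and $0\le g<L\Delta^2$, include the directed path

$$
(t,\ f+at,\ g+a^2t),\qquad t=0,\dots,L-1 .
$$

There are $n=4\Delta^{18}$ nodes and $K=L^2\Delta^4$ arc-disjoint paths.

For a path $P$, let $b_P$ equal $-1$ on its nodes with even $t$, $+1$ on its nodes with odd $t$, and zero elsewhere. Put $\Sigma=\sum_Pb_Pb_P^\top$, so that $d=\sum_P\xi_Pb_P$.

*The full network.* A set $S$ has finite value in (1) only if no arc enters it. It then meets each path in an initial segment, so $b_P(S)\in\{0,-1\}$. Hence

$$
Z_P(\infty,\Sigma)\le\sup\sum_P\mathbf E(\xi_P)_-\le K/2 .
$$

The value is positive, because no arc enters the first node of a path and its demand has positive variance.

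*A sparse structure.* There are $KL/2$ arcs from an even layer to an odd layer. A structure with at most $n\Delta/16=KL/4$ arcs omits at least $KL/4$ of them. Let $q_P$ be the number it omits from $P$.

Define $h_a(t,f,g)=g-2af+a^2t$. This height increases by $(a'-a)^2$ along an arc of direction $a'$. Classify each path by its direction $a$ and its constant height $h_a$. There are $\Gamma\le3L\Delta^3$ nonempty classes, and the paths in one class are node-disjoint.

Choose a class $(a,h)$ uniformly, and choose independent uniform signs $\epsilon_P$. Set $\xi_P=\sqrt\Gamma\,\epsilon_P$ for paths in the chosen class, and $\xi_P=0$ otherwise. Then $\xi$ is centered and has covariance $I$.

Let $S$ contain all nodes with $h_a<h$. For each path in the class with $\epsilon_P=1$, add the heads of its $q_P$ omitted arcs. No arc of the structure enters $S$, since every remaining arc into an added node starts at a lower height.

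For a path in the class, $b_P(S)=q_P\mathbf 1\{\epsilon_P=1\}$. Therefore

$$
Z_P(u,\Sigma)\ge\sum_P\frac{q_P}{2\sqrt\Gamma}\ge\frac{KL}{8\sqrt{3L\Delta^3}}=\frac{K\Delta}{8\sqrt3}\ge\frac\Delta7\cdot\frac K2 .
$$

Q.E.D.

### Proof of Proposition 3

The first inequality follows from Proposition 1. For the second, (10) lets us assume that $u$ is finite.

The shocks are now the pairs $(j,o)$ with $\sigma_j>0$. Take a feasible solution of (6), with value $\Lambda+G$. Lemma 2(i), for the empty family, gives $\Lambda\le Z_u(\mu)$. We may therefore assume that $G>0$.

By (9), some level has $2^ht_h\ge G/(C_0H)$. Apply Lemma 2 to that level alone. Let $w_\omega$ be the unit vector supported on $K_\omega$ and proportional there to $(\sigma_j)$. Put $\xi^0=\sum_{\omega\in\mathcal P'}X_\omega w_\omega$. Then

$$
\mathbf E\sum_j\sigma_j\xi^0_jy_j\ge\frac{2^h}6\cdot\frac{t_h}4\ge\frac G{\sqrt\lambda},\qquad\text{where }\lambda=(24C_0H)^2 .
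$$

With probability $1/\lambda$, use $\xi=\sqrt\lambda\,\xi^0$ and the cut $y$. Otherwise, use $\xi=0$ and an optimal cut for $\mu$. The expected objective in (1) is at least

$$
\Big(1-\frac1\lambda\Big)Z_u(\mu)+\frac{\Lambda+G}\lambda .
$$

Each $\xi_j$ takes values in $\{0,\pm A_j\}$ for some $A_j$, and has second moment at most one. Replace $\xi_j$ by zero whenever $\sigma_jA_j>m_j/2$. For each such $j$, the objective falls by at most $\sigma_j\mathbf E|\xi_j|\le2\sigma_j^2/m_j$.

The remaining covariance consists of disjoint blocks $ww^\top$, where $w$ has positive entries and $\|w\|\le1$. On each block take an independent vector $\zeta$. It equals $\mathbf e_j/w_j$ with probability $w_j^2$, and zero with the remaining probability. Then $\zeta-w$ is centered, has covariance $I-ww^\top$, and has all entries at least $-1$.

Add these vectors to $\xi$, and add independent uniform signs on the coordinates outside the blocks. The covariance is now exactly $I$, and the expected objective of the chosen cut is unchanged. Moreover,

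$$
\sigma_j\xi_j\ge-m_j/2-\sigma_j\ge-m_j .
$$

Thus

$$
Z_P^+-Z_u(\mu)\ge\frac{\Lambda+G-Z_u(\mu)}\lambda-2\sum_j\frac{\sigma_j^2}{m_j}.
$$

Take the supremum over (6) and apply Proposition 2. Q.E.D.

### Proof of Corollary 2

Consider independent two-point product demands. Let product $j$ have demand $2k\mu_j$ with probability

$$
\frac{\sigma_j^2}{\sigma_j^2+(2k-1)^2\mu_j^2}\ge\frac{\sigma_j^2}{4k^2\mu_j^2},
$$

and demand $\mu_j-\sigma_j^2/((2k-1)\mu_j)\ge0$ otherwise. These demands have the required moments.

At its high value, product $j$ loses at least $k\mu_j$ units. Hence

$$
Z_P^+\ge\sum_j\frac{\sigma_j^2}{4k\mu_j},
$$

where the sum is over products. Substitute this into Proposition 3, using $Z_u(\mu)=0$. Q.E.D.

### Proof of Theorem 4

Plant $i$ serves products $i$ and $i+1$, modulo $n$. Put $\sigma=4/\sqrt n$ and $q=\log_2n$, and write $d_j=1+\sigma\xi_j$.

*The true value.* We use the dyadic argument of Rademacher and Menshov. A proper set of products is a union of maximal cyclic intervals $I$. Together with its adjacent plants, its value in (1) is

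$$
\sum_I\big(\sigma\xi(I)-1\big)\le\frac{\sigma^2}4\sum_I\xi(I)^2 .
$$

Each $I$ is a disjoint union of at most $2q$ proper dyadic intervals. By Cauchy–Schwarz,

$$
\sum_I\xi(I)^2\le2q\sum_{I'}\xi(I')^2,
$$

where $I'$ ranges over all proper dyadic intervals. The last sum has expectation $qn$.

The set of all products contributes at most $\sigma\mathbf E(\sum_j\xi_j)_+\le2$. Therefore

$$
Z_P\le2+\tfrac12\sigma^2q^2n=2+8q^2 .
$$

*The relaxation.* A feasible DNN matrix is obtained as the Gram matrix of a unit vector $\mathbf 1$ and vectors $\mathbf d_j$, $\mathbf y_j$, $\mathbf 1-\mathbf y_j$, $\mathbf z_i$ and $\mathbf 1-\mathbf z_i$. The requirements are these:

- the vectors $\mathbf 1$ and $\mathbf d_j$ have the prescribed moments as their inner products;
- $\|\mathbf y_j\|^2=\langle\mathbf 1,\mathbf y_j\rangle$ and $\|\mathbf z_i\|^2=\langle\mathbf 1,\mathbf z_i\rangle$;
- $\langle\mathbf y_j,\mathbf 1-\mathbf z_i\rangle=0$ whenever plant $i$ serves product $j$;
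- all inner products are nonnegative.

The lost-sales objective is $\sum_j\langle\mathbf d_j,\mathbf y_j\rangle-\sum_i\langle\mathbf 1,\mathbf z_i\rangle$. Our $\mathbf y_j$ is the complement of the corresponding variable in Yan, Gao and Teo.

Take orthonormal vectors $\mathbf e_j$ orthogonal to $\mathbf 1$, and put $\mathbf d_j=\mathbf 1+\sigma\mathbf e_j$. Let $\psi(l)=(L-|l|)_+$, so that $\|\psi\|^2=L(2L^2+1)/3$. Define the unit vectors

$$
\mathbf a_j=\frac1{\|\psi\|}\sum_l\psi(l)\mathbf e_{j+l},\qquad
\mathbf b_i=\frac{\mathbf a_i+\mathbf a_{i+1}}{\|\mathbf a_i+\mathbf a_{i+1}\|}.
$$

Then

$$
\langle\mathbf e_j,\mathbf a_j\rangle\ge L^{-1/2},\qquad\kappa:=\langle\mathbf a_j,\mathbf a_{j+1}\rangle=1-\frac3{2L^2+1}.
$$

The autocorrelation of $\psi$ is symmetric and unimodal, and $n\ge4L$. Hence distinct vectors $\mathbf a_j$ have inner product at most $\kappa$. It follows that

$$
\langle\mathbf a_j,\mathbf b_i\rangle\le\varrho:=\sqrt{(1+\kappa)/2},
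$$

with equality when plant $i$ serves product $j$.

Put $\eta=(1-\varrho)/(1+\varrho)\le3/(4L^2)$ and $s=\sqrt{1-\eta^2}$. Set

$$
\mathbf y_j=\tfrac12\big((1-\eta)\mathbf 1+s\mathbf a_j\big),\qquad
\mathbf z_i=\tfrac12\big((1+\eta)\mathbf 1+s\mathbf b_i\big).
$$

The norm conditions hold. Also,

$$
\langle\mathbf y_j,\mathbf 1-\mathbf z_i\rangle=\tfrac14s^2\big(\varrho-\langle\mathbf a_j,\mathbf b_i\rangle\big),
$$

which is nonnegative and vanishes on arcs. The remaining inner products are nonnegative for the following reasons.

- Any other variable and complement have inner product at least $\frac14(1-\eta^2-s^2)=0$.
- Two variables, or two complements, have nonnegative inner product because all $\mathbf a_j$ and $\mathbf b_i$ have nonnegative coordinates.
- A variable or complement has inner product at least $\frac12(1-\eta-\sigma)\ge0$ with $\mathbf 1$ and with each $\mathbf d_l$, since $\sigma\le1/2$.

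The solution is therefore feasible. Its value is at least

$$
n\Big(\frac{\sigma s}{2\sqrt L}-\eta\Big)\ge\frac n{L^2}\Big(2s-\frac34\Big)\ge\frac n{L^2}=n^{1/3}.
$$

Q.E.D.

## Appendix B: Detailed Formulation

To express routability in (5), introduce for each pair $\{i,j\}$ a signed $i$–$j$ flow $f^{ij}$ of value $W_{ij}$ in the reserve graph. Require

$$
\sum_{\{i,j\}}|f^{ij}_e|\le r_e,\qquad\sum_{\{i,j\}}|f^{ij}_{lo}|\le a_l+b_l .
$$

For each shock $k$, introduce a signed unit flow $g^k$ from $i_k$ to $j_k$ in the complete graph on $V\cup\{o\}$. Introduce also variables $q^k_{ij}\ge0$ with

$$
(g^k_{ij})^2\le W_{ij}\,q^k_{ij}.
$$

By Thomson's principle, the smallest possible value of $\sum_{\{i,j\}}q^k_{ij}$ is $R_W(i_k,j_k)$. The objective of (5) thus becomes

$$
\sum_ja_j+\frac12\sum_k\sigma_k^2\sum_{\{i,j\}}q^k_{ij}.
$$

All constraints can be written as linear or rotated second-order cone constraints, and their number is polynomial in $n$, $|\mathcal A|$ and $K$.
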